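# Distributed Learning in Network Games: the Price of Noisy Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Team-based dual averaging has $O(\sqrt T\log T)$ regret in network games when each node sees the opponent's local action exactly. We determine the best possible regret when it sees that action through zero-mean noise. The opponent runs unconstrained Euclidean dual averaging on private costs, the noise has bounded fourth moment and may change law between rounds, and the learner's subgradients have Hölder smoothness $s\in[1,3]$ in the opponent's action. On every fixed connected network, the dimension-free minimax regret is $\Theta(T^{1-s/6})$. It is therefore $\Theta(T^{5/6})$ for Lipschitz dependence, and three derivatives are necessary and sufficient for the square-root rate. The lower bound holds in a fixed two-team game of logarithmic dimension, even if the learning team knows its costs and pools its observations instantly. If the opponent's cost ignores the learner's action and has a bounded minimizer, the rate is $\Theta(T^{1-s/4})$ for $s\in[1,2]$. Finally, for vertex-transitive positive semidefinite mixing matrices, we characterize the regret through return probabilities of the random walk, up to logarithms and an additive delay term.**

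## I. INTRODUCTION

Agents in a networked system can exchange messages with their teammates, but usually have to measure what their competitors do. Network effects are well understood when the available gradients are exact or unbiased. This holds for dual averaging [2], its distributed form [3], and decentralized online optimization, where nearly optimal regret bounds are known [4].

Talebi, Alemzadeh, Ratliff and Mesbahi [1] brought distributed dual averaging to games in which two teams each have a member at every node. Each member evaluates a subgradient at the action that its local opponent has just played. They prove an $O(\sqrt T\log T)$ regret bound, and name noisy observation of the opponent's action as an immediate extension. This noise differs from the unbiased gradient noise studied in games [5], because it passes through a nonlinear cost and creates a bias. For online learning from noisy instances, Cesa-Bianchi, Shalev-Shwartz and Shamir [6] showed that one noisy copy per instance is in general insufficient. They also showed that a random number of independent copies gives $O(\sqrt T)$ regret for analytic losses. The model of [1] lies between these cases. Each action is seen once, but an opponent committed to dual averaging plays similar actions at nearby nodes and times.

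In this work, we find exactly how much that commitment is worth, for unconstrained Euclidean dual averaging and with no restriction on dimension. Suppose that the learner's subgradients have smoothness $s$ in the opponent's action. On any fixed network, the minimax regret has order $T^{1-s/6}$ for $1\le s\le3$. Thus no algorithm extends the bound of [1] to noisy observations when $s<3$. This lower bound uses Gaussian noise for the learner and an unbiased, time-varying quantizer for the opponent. A second construction works however the opponent observes the learner. It gives $T^{1-s/4}$ for $1\le s\le 2$, which is tight for opponents whose cost ignores the learner and has a bounded minimizer. We also quantify the effect of the network. To our knowledge, these minimax rates are new.

Our tools have close relatives in statistics. Rates equal to the $s$th power of an estimation error are familiar in smooth functional estimation [7]–[9], and our bias correction is the Taylor construction of [6], [9]. Lower bounds from two nearly indistinguishable mixtures appear in [10], and we build ours by soft covering [11]. Here the unknown signal must also be generated by dual averaging in a fixed game, and it may react to the learner.

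The paper proceeds as follows. Notation is fixed in §II, and §III gives the model and the algorithm. The bounds are proved in §IV and evaluated on three networks in §V. Open cases are discussed in §VI.

## II. MATHEMATICAL PRELIMINARIES

Vectors carry the Euclidean norm and multilinear maps the operator norm. We write $r_+=\max\{r,0\}$ and $\|\xi\|_{L^q}=(\mathbb E\|\xi\|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The graph $\mathcal G$ is connected, with $n$ nodes and diameter $D$. The matrix $P$ is symmetric and doubly stochastic, its off-diagonal entries are supported on the edges of $\mathcal G$, and its second singular value satisfies $\sigma_2(P)<1$. For an array $y=(y_j)_{j\le n}$ of vectors, $(Py)_j=\sum_iP_{ji}y_i$. The return probability
$$p(w)=\max_j\,(P^{2w})_{jj}$$
is non-increasing in $w$, and $p(w)\le 1/n+\sigma_2(P)^{2w}$.

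Burkholder's inequality [12], followed by Minkowski's, shows that vector-valued martingale differences satisfy
$$\Big\|\sum_k\xi_k\Big\|_{L^4}\le3\Big(\sum_k\|\xi_k\|_{L^4}^2\Big)^{1/2}.\tag{1}$$

## III. PROBLEM SETUP

### A. The Game and the Observations

At node $j$ and round $t$, team $A$ plays $x_j(t)$ in the unit ball $\mathcal X\subset\mathbb R^{d_A}$, and team $B$ plays $y_j(t)\in\mathbb R^{d_B}$. The local costs $f_{A,j}$ and $f_{B,j}$ are fixed functions on $\mathbb R^{d_A}\times\mathbb R^{d_B}$. Each is convex and 1-Lipschitz in its owner's action. The two players at node $j$ observe, respectively,
$$\tilde y_j(t)=y_j(t)+\xi_j(t),\qquad \tilde x_j(t)=x_j(t)+\zeta_j(t).$$

Let $\mathcal F_t$ be the history up to and including the actions of round $t$. Given $\mathcal F_t$, the $2n$ errors of round $t$ are independent and centered, and their norms have fourth moment at most $\nu^4$, where $\nu\in(0,1]$. Their laws may depend on $t$ and on $\mathcal F_t$.

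Team $B$ applies the team-based dual averaging of [1] to what it observes:
$$\begin{aligned}
z(t+1)&=Pz(t)+g(t),& g_j(t)&\in\partial_yf_{B,j}(\tilde x_j(t),y_j(t)),\\
y(t)&=-\alpha_tz(t),& \alpha_t&=K/\sqrt t,
\end{aligned}\tag{2}$$
with $z(1)=0$ and $K\in(0,1]$. This is the unconstrained Euclidean case, with the time index shifted so that the first stepsize is defined. In our lower bounds $B$ never leaves the unit ball, so those bounds also hold when $B$ projects onto that ball.

### B. Policies and Regret

Team $A$ may use any randomized policy. Each member knows $\mathcal G,P,K,\nu,T$ and its own cost function, and exchanges arbitrary messages with its neighbors once per round. The team does not know $B$'s costs and does not observe the costs it incurs. Following [1], its regret at node $i$ is
$$\mathcal R_i(T)=\max_{x\in\mathcal X}\sum_{t=1}^T\frac1n\sum_{j=1}^n\big[f_{A,j}(x_i(t),y_j(t))-f_{A,j}(x,y_j(t))\big].$$

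***Definition 1:*** Let $s\in[1,3]$ and $m=\lceil s\rceil-1$. A game is *$s$-smooth* if there are subgradients $G_j(x,y)\in\partial_xf_{A,j}(x,y)$ such that $\|\nabla_y^lG_j\|\le1$ for $0\le l\le m$, and
$$\|\nabla_y^mG_j(x,y)-\nabla_y^mG_j(x,y')\|\le\|y-y'\|^{s-m}.$$

The minimax regret $\mathcal R_s^*(T)$ is the infimum over policies of the supremum of $\mathbb E\mathcal R_i(T)$. The supremum runs over nodes, dimensions, $s$-smooth games and admissible errors. Throughout, $T\ge3$.

### C. Filtered Dual Averaging

Set $y(t)=\tilde y(t)=0$ for $t\le0$. Given a deterministic integer window $w=w_t\ge1$, node $j$ forms the estimate
$$\hat y_j(t)=\frac1w\sum_{r=w+1}^{2w}\big(P^r\tilde y(t-r)\big)_j.\tag{3}$$
In words, $A$ runs its opponent's consensus protocol on its own noisy observations. The $r$th term takes $r$ rounds of gossip, so it is available in time.

**Algorithm 1** (Filtered dual averaging). Let $\tau=D+2$ and $\eta=(\tau T)^{-1/2}$. In round $t$, node $j$ does the following.

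1. Play $x(t)=\mathrm{Proj}_{\mathcal X}\big(-\eta\sum_{1\le r\le t-\tau}\hat g(r)\big)$, where $\hat g=\frac1n\sum_j\hat g_j$.
2. Compute $u=\tilde y_j(t)-\hat y_j(t)$ and $u'=(P\tilde y(t-1))_j-\hat y_j(t)$.
3. Let $G^{(l)}=\nabla_y^lG_j(x(t),\hat y_j(t))$ for $l\le m$, and $G^{(l)}=0$ for $l>m$. Flood the network with
$$\hat g_j(t)=G^{(0)}+G^{(1)}[u]+\tfrac12G^{(2)}[u,u'].$$

Flooding takes at most $D$ rounds, so all nodes can compute the same $x(t)$.

## IV. MAIN RESULTS

### A. Regret Analysis

We first bound the error $e_j(t)=y_j(t)-\hat y_j(t)$, and then relate it to the regret.

***Lemma 1:*** For all $j$ and all $t,r\ge1$,
$$\|y_j(t)-(P^ry(t-r))_j\|\le2r\alpha_t.\tag{4}$$
The noise contribution to (3) has $L^4$ norm at most $3\nu\sqrt{p(w)/w}$. Consequently,
$$\|e_j(t)\|_{L^4}\le4w\alpha_t+3\nu\sqrt{p(w)/w}.$$

*Proof:* Since $\|g_j\|\le1$ and $P$ is stochastic, $\|z_j(t)\|\le t$. This proves (4) when $t\le r$. Otherwise, each row of $z(t)-P^rz(t-r)$ has norm at most $r$. The change of stepsize contributes at most $(\alpha_{t-r}-\alpha_t)(t-r)\le r\alpha_t$, because $t\alpha_t$ is increasing. Hence (4) holds.

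Ordered by round and then by node, the errors $\xi_i(t-r)$ are martingale differences. Their squared coefficients in (3) sum to at most $w^{-2}\sum_{r=w+1}^{2w}(P^{2r})_{jj}\le p(w)/w$. Now apply (1). ∎

***Lemma 2:*** If $w_t\alpha_t\le2$ for all $t$, then in every $s$-smooth game Algorithm 1 satisfies
$$\mathbb E\mathcal R_i(T)\le C\sqrt{(D+1)T}+\frac2n\sum_{t,j}\mathbb E\|e_j(t)\|^s.$$

*Proof:* Fix $j,t$ and write $u=e+\xi$ and $u'=e'+\xi'$, where
$$e'=(Py(t-1))_j-\hat y_j(t),\qquad \xi'=(P\xi(t-1))_j.$$
By (4), $\|e-e'\|\le2\alpha_t$. By Lemma 1, all these vectors have $L^4$ norm at most $C$. Taylor's formula gives
$$\hat g_j(t)-G_j(x(t),y_j(t))=\mu+\mu'+\beta,$$
where
$$\mu=G^{(1)}[\xi]+\tfrac12G^{(2)}[\xi,u'],\qquad\mu'=\tfrac12G^{(2)}[e',\xi'],$$
and $\beta$ collects the Taylor remainder and $\frac12G^{(2)}[e,e'-e]+\frac12G^{(2)}[e-e',\xi']$. Thus
$$\|\beta\|\le\|e\|^s+\alpha_t(\|e\|+\|\xi'\|).$$

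The quantities $x(t)$, $\hat y_j(t)$ and $e'$ are $\mathcal F_{t-1}$-measurable. Hence $\mu$ is centered given $\mathcal F_t$, and $\mu'$ is centered given $\mathcal F_{t-1}$. Each forms a martingale difference sequence in $t$. Moreover, $\mu$, $\mu'$ and $\hat g_j(t)$ have $L^2$ norm at most $C$.

By convexity, the regret is at most $\max_x\sum_t\frac1n\sum_j\langle G_j(x(t),y_j(t)),x(t)-x\rangle$. The inner products of $\mu,\mu'$ with $x(t)$ have mean zero. Their contribution against $x$ is at most $\mathbb E\|\sum_t\mu\|+\mathbb E\|\sum_t\mu'\|\le C\sqrt T$. The terms $\beta$ contribute at most $\frac2n\sum_{t,j}\mathbb E\|e_j(t)\|^s+C\sqrt T$.

It remains to treat $\hat g$. Let $x^+(t)=\mathrm{Proj}_{\mathcal X}(-\eta\sum_{r\le t}\hat g(r))$. The standard be-the-leader inequality gives $\sum_t\langle\hat g(t),x^+(t)-x\rangle\le1/(2\eta)$ for all $x\in\mathcal X$. Also, $\|x(t)-x^+(t)\|_{L^2}\le C\eta\tau$. Therefore
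$$\mathbb E\max_x\sum_t\langle\hat g(t),x(t)-x\rangle\le\frac1{2\eta}+C\eta\tau T\le C\sqrt{\tau T}.\qquad∎$$

Define
$$\bar\varepsilon_t=\min_{w\in\mathbb N}\Big\{\alpha_tw+\nu\sqrt{p(w)/w}\Big\}.$$

***Theorem 1:*** For $s\in[1,3]$,
$$\mathcal R_s^*(T)\le C\Big(\sqrt{(D+1)T}+\sum_{t=1}^T\bar\varepsilon_t^{\,s}\Big).$$

*Proof:* Let $w_t$ attain the minimum. Then $w_t\alpha_t\le\bar\varepsilon_t\le2$, and Lemma 1 gives $\|e_j(t)\|_{L^4}\le4\bar\varepsilon_t$. Apply Lemma 2. ∎

### B. The Lower Bound

The opponent can vary its action between regions of the network only as fast as its consensus step permits. The next definition measures how small those regions can be.

***Definition 2:*** For an integer $w\ge1$, let $N(w)$ be the least $N$ for which there are vectors $\psi_1,\psi_2,\ldots\in[0,1]^n$ such that:

- their supports, called *cells*, are disjoint and contain at most $N$ nodes each;
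- at least $n/4$ nodes $j$ have $\psi_l(j)=1$ for some $l$;
- $\sum_l|((I-P)\psi_l)_j|\le1/w$ for every $j$.

The all-ones vector shows that $N(w)\le n$. For $t\ge3$, set
$$\underline\varepsilon_t=\max_{1\le w\le t/3}\min\Big\{\alpha_tw,\ \frac{\nu}{\sqrt{wN(w)}}\Big\}.$$

We need two well-separated sets of actions that look alike through noise. The following is a form of soft covering [11].

***Lemma 3:*** For $d\ge64$ there are disjoint finite sets $\Theta^+,\Theta^-$ of unit vectors in $\mathbb R^d$ with two properties.

1. Distinct vectors in $\Theta^+\cup\Theta^-$ satisfy $|\langle\theta,\theta'\rangle|\le1/2$.
2. For $0\le\lambda\le1/8$, the two laws of $\lambda\sqrt d\,\theta+\mathcal N(0,I_d)$, with $\theta$ uniform on $\Theta^+$ or on $\Theta^-$, have total variation distance at most $e^{-d/128}$.

*Proof:* For each set, draw $M=\lceil e^{d/32}\rceil$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, the first property fails with probability at most $4M^2e^{-d/8}\le16e^{-d/16}<1/2$.

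Take $\lambda=1/8$, and let $\rho_\theta$ be the density of $\mathcal N(\lambda\sqrt d\,\theta,I)$ with respect to $\mathcal N(0,I)$. Its squared $L^2$ norm is $e^{d/64}$. The difference $\Delta$ of the two mixture densities is an average of $M$ independent centered terms $\rho_{\theta^+}-\rho_{\theta^-}$. Hence
$$\mathbb E\|\Delta\|_{L^2}^2\le2e^{d/64}/M\le2e^{-d/64}.$$
With probability at least $1/2$, the total variation distance is thus at most $\frac12\|\Delta\|_{L^2}\le e^{-d/128}$. Some draw has both properties. Smaller $\lambda$ follows by shrinking the observation and adding independent Gaussian noise, which cannot increase the distance. ∎

For a deterministic trajectory $y^\circ$ with $y^\circ(1)=0$, define
$$z^\circ(t)=-y^\circ(t)/\alpha_t,\qquad g^\circ(t)=z^\circ(t+1)-Pz^\circ(t).$$
Then (2) produces $y^\circ$ exactly when its subgradients are $g^\circ$.

***Lemma 4:*** Let $1\le w\le T_0/3$ with $T_0\le T$, let $d\ge128\ln(2nT)$, and let
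$$0<a\le\frac{\nu}{28\sqrt{wN(w)}}.$$
There are an $s$-smooth cost for $A$, common to all nodes, and a finite family of trajectories $y^\circ$ in $\mathbb R^d$ with
$$\|y_j^\circ(t)\|\le a,\qquad\|z_j^\circ(t)\|\le\frac a{\alpha_{T_0}},\qquad\|g_j^\circ(t)\|\le\frac{3a}{w\alpha_{T_0}},\tag{5}$$
such that the following holds. If the $\xi_j(t)$ are i.i.d. $\mathcal N(0,\frac{\nu^2}{4d}I)$, then for every policy and node $i$, some trajectory in the family gives $\mathbb E\mathcal R_i(T)\ge cT_0a^s$. This is true even if all of $A$'s observations are revealed to every node in advance.

*Proof:* *Trajectories.* Divide time, starting from round 1, into $\lfloor T_0/(3w)\rfloor$ blocks of length $3w$. At position $r\in\{0,\ldots,3w-1\}$ within a block, put
$$\chi(t)=\min\{r/w,\ 1,\ 3-r/w\}.$$
Put $\chi=0$ after the last block. At least $T_0/6$ rounds have $\chi(t)=1$.

Choose a uniform sign $S$. Given $S$, choose $\theta_{b,l}$ independently and uniformly from $\Theta^S$ for each block $b$ and cell $l$. In block $b$, set
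$$y_j^\circ(t)=a\,\chi(t)\sum_l\psi_l(j)\,\theta_{b,l},$$
and set $y^\circ=0$ after the last block. The first two bounds in (5) are immediate. For the third, write
$$-g^\circ(t)=\frac{y^\circ(t+1)-y^\circ(t)}{\alpha_{t+1}}+\Big(\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\Big)y^\circ(t)+\frac{(I-P)y^\circ(t)}{\alpha_t}.$$
The rows of $y^\circ(t+1)-y^\circ(t)$ and of $(I-P)y^\circ(t)$ have norm at most $a/w$. Also, $\|y_j^\circ(t)\|\le at/w$ and $\alpha_{t+1}^{-1}-\alpha_t^{-1}\le1/(2K\sqrt t)$. For $t\le T_0$, the three terms are therefore at most $\sqrt{4/3}$, $1/2$ and $1$ times $a/(w\alpha_{T_0})$. For $t>T_0$ they vanish.

*Cost.* Let $\omega(u)=(1-9\|u\|^2)_+^4$, and define
$$\phi(y)=\kappa a^s\Big[\sum_{\theta\in\Theta^+}\omega(y/a-\theta)-\sum_{\theta\in\Theta^-}\omega(y/a-\theta)\Big],\qquad f_{A,j}(x,y)=x^{(1)}\phi(y),$$
where $x^{(1)}$ is the first coordinate of $x$. The bumps have disjoint supports, so $\|\nabla^l\phi\|\le C\kappa a^{s-l}$ for $0\le l\le3$. In particular,
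$$\|\nabla^m\phi(y)-\nabla^m\phi(y')\|\le C\kappa a^{s-m}\min\{1,\|y-y'\|/a\}\le C\kappa\|y-y'\|^{s-m}.$$
Since $a\le1$, a small absolute constant $\kappa$ makes the cost $s$-smooth and 1-Lipschitz in $x$.

The segment from $0$ to a codeword is at distance at least $\sqrt3/2$ from every other codeword. Hence $S\phi(y_j^\circ(t))\ge0$ always, and $S\phi(y_j^\circ(t))=\kappa a^s$ whenever $\chi(t)\psi_l(j)=1$. Comparing with the action $(-S,0,\ldots,0)$ gives
$$\mathcal R_i(T)\ge\frac{\kappa a^s}4\sum_{t:\chi(t)=1}\big(1+Sx_i^{(1)}(t)\big).\tag{6}$$

*Indistinguishability.* Consider the observations in one block and one cell. An orthogonal transformation of their round and node indices turns them into pure noise and one independent vector $a\sqrt E\,\theta_{b,l}+\xi$, where
$$E=\sum_{t,j}\chi(t)^2\psi_l(j)^2\le3wN(w).$$
After normalization, this is the experiment of Lemma 3 with $\lambda=2a\sqrt E/\nu\le1/8$.

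There are at most $nT$ block–cell pairs, independent given $S$, and all other observations are pure noise. The two laws of the entire observation record thus have total variation distance at most $nTe^{-d/128}\le1/2$. Since $|x_i^{(1)}(t)|\le1$, each summand in (6) has expectation at least $1/2$. The average regret over the family is at least $\kappa a^sT_0/48$, so some trajectory attains this value. ∎

We now generate these trajectories in a fixed game.

***Theorem 2:*** For every network and every $s\in[1,3]$,
$$\mathcal R_s^*(T)\ge c\max_{3\le t\le T}t\,\underline\varepsilon_t^{\,s}.$$
The bound holds with $d_A,d_B=O(\log(nT))$, i.i.d. Gaussian errors for $A$, and errors for $B$ given by unbiased rounding to a grid that shifts with time. It persists if $A$ knows all its costs and pools its observations without delay.

*Proof:* Fix $T_0\le T$ and let $w$ attain $\underline\varepsilon_{T_0}$. Apply Lemma 4 with $a=\underline\varepsilon_{T_0}/28$ and $d_B=d=\lceil128\ln(2nT)\rceil$. The Gaussian errors are admissible, and (5) gives $\|g_j^\circ(t)\|\le1$. It suffices to make $B$'s subgradients equal $g^\circ$ whatever $A$ plays.

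Let $d_A=\lceil8\ln T\rceil$. A Hamming ball of radius $d_A/4$ contains at most a fraction $e^{-d_A/8}\le1/T$ of the binary cube. Greedy selection therefore gives $b_1,\ldots,b_T\in\{0,1\}^{d_A}$ at mutual Hamming distance at least $d_A/4$. The grids
$$\Lambda_t=\frac{\nu}{2\sqrt{d_A}}\big(2\mathbb Z^{d_A}+b_t\big)$$
are then at mutual distance at least $\nu/4$.

Obtain $\tilde x_j(t)\in\Lambda_t$ by rounding each coordinate of $x_j(t)$, independently and without bias, to an adjacent grid value. Then $\zeta_j(t)$ is centered and $\|\zeta_j(t)\|\le\nu$. Define the fixed cost
$$f_{B,j}(x,y)=\sum_{t=1}^T\Big(1-\frac8\nu\,\mathrm{dist}(x,\Lambda_t)\Big)_+\langle g_j^\circ(t),y\rangle.$$
At each $x$, at most one term is nonzero. The cost is thus linear and 1-Lipschitz in $y$. It is also $(8/\nu)$-Lipschitz in $x$ for $\|y\|\le1$. At $\tilde x_j(t)$, its gradient in $y$ equals $g_j^\circ(t)$, as required. ∎

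***Corollary 1:*** Fix the network, $K$ and $\nu$. For $1\le s<3$ and all sufficiently large $T$,
$$c\Big(\frac{K\nu^2}n\Big)^{s/3}T^{1-s/6}\le\mathcal R_s^*(T)\le C\Big(\frac{K\nu^2}n\Big)^{s/3}T^{1-s/6}.$$
For $s=3$, $\mathcal R_3^*(T)=\Theta(\sqrt T)$, with constants depending on the fixed parameters.

*Proof:* Take $w=\lceil(\nu^2t/(nK^2))^{1/3}\rceil$. For large $t$, we have $w\le t/3$ and $p(w)\le2/n$. Together with $N(w)\le n$, this gives
$$\bar\varepsilon_t\le C(K\nu^2/n)^{1/3}t^{-1/6},\qquad\underline\varepsilon_t\ge c(K\nu^2/n)^{1/3}t^{-1/6}.$$
Apply Theorems 1 and 2. For $s<3$, the initial rounds and the delay term are of lower order. ∎

### C. Autonomous Opponents

Theorem 2 uses the opponent's measurement errors as a clock. A polynomial loss remains when those errors have no effect at all.

***Definition 3:*** The opponent is *autonomous* if its local costs do not depend on $x$, and their average has a minimizer in the unit ball.

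***Theorem 3:*** Fix the network, $K$, $\nu$ and $s\in[1,2]$. Over $s$-smooth games with an autonomous opponent, the minimax regret is $\Theta(T^{1-s/4})$, with constants depending on these parameters. The lower bound uses i.i.d. Gaussian errors for $A$, and dimensions $d_A=1$ and $d_B=O(T+\log n)$.

*Proof:* *Lower bound.* For large $T$, apply Lemma 4 with $T_0=T$, $d=\max\{T,\lceil128\ln(2nT)\rceil\}$ and
$$w=\Big\lceil\frac{\nu\sqrt T}{K\sqrt n}\Big\rceil,\qquad a=\frac1{28}\min\Big\{\alpha_T\sqrt w,\frac\nu{\sqrt{wn}}\Big\}\ge c\,\frac{\sqrt{K\nu}}{(nT)^{1/4}}.$$
By (5), $\|g_j^\circ(k)\|\le1/2$ and $|\langle g_j^\circ(k),y_j^\circ(t)\rangle|<\alpha_t/16$ for all $k,t$.

We use a maximum of affine functions, in the spirit of [13], as the clock. Give $B$ the action $(y,v)\in\mathbb R^d\times\mathbb R^T$. With the constant $v_0=\alpha_T/2$, define
$$f_{B,j}=\max\{0,L_{j,1},\ldots,L_{j,T}\},\qquad L_{j,k}=\langle g_j^\circ(k),y\rangle+\tfrac14v_{k-1}-\tfrac12v_k.$$
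This cost is convex and 1-Lipschitz. It vanishes at $y=0$, $v_1=\cdots=v_T=\alpha_T/4$, a point of norm $K/4$. The opponent is therefore autonomous.

We claim that $L_{j,t}$ is the unique active piece in round $t$. This holds at $t=1$. Suppose it holds before round $t\ge2$. Then (2) gives $y=y_j^\circ(t)$ and, at every node,
$$v_k=\alpha_t/4\ \ (1\le k\le t-2),\qquad v_{t-1}=\alpha_t/2,\qquad v_k=0\ \ (k\ge t).$$
The expression $\frac14v_{k-1}-\frac12v_k$ equals $\alpha_t/8$ for $k=t$ and is nonpositive for all other $k$. The inner products have magnitude below $\alpha_t/16$, which proves the claim.

The trajectory of $v$ is the same throughout the family, so observing it reveals nothing. Errors $\mathcal N(0,\frac{\nu^2}{4d}I_{d+T})$ are admissible because $d\ge T$. With $A$'s cost ignoring $v$, Lemma 4 gives regret $\Omega(T^{1-s/4})$.

*Upper bound.* Here $O(\cdot)$ may depend on the fixed parameters. Write $f=\frac1n\sum_jf_{B,j}$, let $y^*$ be a minimizer in the unit ball, and let bars denote averages over nodes. Put $\Delta_t=f(\bar y(t))-f(y^*)$.

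Summing a geometric series in (2) gives $\|z_j(t)-\bar z(t)\|\le\sqrt n/(1-\sigma_2(P))$. Thus $\|y_j(t)-\bar y(t)\|=O(t^{-1/2})$. By convexity and Lipschitz continuity, for every $u$,
$$\langle\bar g(t),u-\bar y(t)\rangle\le f(u)-f(\bar y(t))+O(t^{-1/2}).$$
Moreover, $\bar y(t+1)=\frac{\alpha_{t+1}}{\alpha_t}(\bar y(t)-\alpha_t\bar g(t))$. Convexity of the squared norm now yields
$$\frac{\|\bar y(t+1)-u\|^2}{\alpha_{t+1}}\le\frac{\|\bar y(t)-u\|^2}{\alpha_t}+2\big(f(u)-f(\bar y(t))\big)+O\Big(\frac{1+\|u\|^2}{\sqrt t}\Big).\tag{7}$$

Summing (7) with $u=y^*$ shows that $\bar y(t)=O(1)$ and $\sum_{t\le T}\Delta_t=O(\sqrt T)$. Summing it over rounds $t-r,\ldots,t-1$ with $u=\bar y(t-r)$ gives, for $r\le t/2$,
$$\|\bar y(t)-\bar y(t-r)\|^2=O\big(r\alpha_t(\Delta_{t-r}+t^{-1/2})\big).$$

Run Algorithm 1 with $w_t=\lceil\sqrt t\rceil$. The last display, the consensus bound and the noise bound in Lemma 1 imply, for $t\ge25$,
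$$\mathbb E\|e_j(t)\|^2=O\Big(t^{-1/2}+\frac1{w_t}\sum_{r=w_t+1}^{2w_t}\mathbb E\Delta_{t-r}\Big).$$
When we sum over $t$, each $\Delta_k$ occurs $O(\sqrt k)$ times, with weights at most $k^{-1/2}$. Hence $\sum_{t\le T}\mathbb E\|e_j(t)\|^2=O(\sqrt T)$. Hölder's inequality gives $\sum_{t\le T}\mathbb E\|e_j(t)\|^s=O(T^{1-s/4})$, and Lemma 2 completes the proof. ∎

### D. Dependence on the Network

Corollary 1 describes horizons at which the filter averages over the whole network. For homogeneous networks, our bounds also nearly agree at shorter horizons. The proof adapts spectral localization from [14] and the regularization of Lasry and Lions [15].

***Theorem 4:*** Suppose that $P$ is positive semidefinite and invariant under a transitive group of node permutations. Let $\ell=1+\lceil\log_2n\rceil$. For $s\in[1,3]$,
$$\frac{c}{\ell^{3s}\log T}\sum_{t=1}^T\bar\varepsilon_t^{\,s}-C\sqrt T\le\mathcal R_s^*(T)\le C\sum_{t=1}^T\bar\varepsilon_t^{\,s}+C\sqrt{(D+1)T}.$$

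*Proof:* The upper bound is Theorem 1. For the lower bound, we construct small cells.

Fix $w$ and set $h=1/(480\ell^2w)$ and $\delta=1/(4\ell)$. Let $\Pi$ be the orthogonal projector onto the eigenspaces of $P$ with eigenvalue at least $1-h$, and let $k$ be its rank. Let $F_j$ be the $j$th column of $\sqrt{n/k}\,\Pi$. By transitivity, $\|F_j\|=1$, and
$$\|(PF)_j-F_j\|\le h,\qquad\sum_iP_{ji}\|F_i-F_j\|^2\le2h,\qquad\sum_i\langle F_i,F_j\rangle^2=\frac nk.\tag{8}$$
In particular, at most $4n/k$ nodes have embeddings within distance 1 of any $F_j$.

Pick a remaining node and grow a ball around its embedding, starting from radius zero, in steps of $2\delta$. Stop when the next step would at most double the number of remaining nodes in the ball. This occurs at radius at most $2\delta\log_2n\le1/2$. Call the remaining nodes in the smaller ball a *core*, delete those in the larger ball, and repeat. The cores contain at least half the nodes and are more than $2\delta$ apart.

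For core $l$, let $q(u)$ be the squared distance from $u$ to that core, and set
$$Q(u)=\sup_v\{q(v)-2\|u-v\|^2\},\qquad\Psi_l=(1-Q/\delta^2)_+^2.$$
Then $q\le Q\le2q$, and $Q+2\|\cdot\|^2$ is convex. Since $q-\|\cdot\|^2$ is concave, so is
$$Q(u)-2\|u\|^2=\sup_v\{q(v)-\|v\|^2-\|v-2u\|^2\}.$$
Therefore $\nabla Q$ is 4-Lipschitz, and $Q\ge0$ gives $\|\nabla Q\|^2\le8Q$.

It follows that $\Psi_l$ equals one on its core and vanishes at distance $\delta$ or more from it. Its gradient is bounded by $6/\delta$ and is $(24/\delta^2)$-Lipschitz. The supports are disjoint, so every signed sum $\sum_l\pm\Psi_l$ satisfies the same derivative bounds. Put $\psi_l(j)=\Psi_l(F_j)$. Taylor's formula and (8) give
$$\sum_l|((I-P)\psi_l)_j|\le6h/\delta+24h/\delta^2\le1/w.$$
Each cell lies within distance 1 of its center, so $N(w)\le4n/k$. On the other hand,
$$p(480\ell^3w)=\tfrac1n\operatorname{tr}P^{960\ell^3w}\le k/n+e^{-2\ell}\le2k/n\le8/N(w).$$
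Writing $b(w)=\nu/\sqrt{wN(w)}$, we obtain $\bar\varepsilon_t\le C\ell^3(\alpha_tw+b(w))$ for every $w$.

For $t\ge3$, choose the least $w\le t/3$ with $\alpha_tw\ge b(w)$. If $w>1$, then $\alpha_tw+b(w)\le4\alpha_t(w-1)\le4\underline\varepsilon_t$. If $w=1$, the sum is at most $2t^{-1/2}$. If no such $w$ exists, then $w=\lfloor t/3\rfloor$ makes the sum at most $Ct^{-1/2}$. Thus
$$\bar\varepsilon_t\le C\ell^3(\underline\varepsilon_t+t^{-1/2}).$$
Theorem 2 gives $\underline\varepsilon_t^{\,s}\le C\mathcal R_s^*(T)/t$. Raise the last display to the power $s$ and sum over $t$. ∎

## V. EXAMPLE

We evaluate the bounds on complete graphs, expanders and cycles, which parallel the simulations in [1]. Take $s=K=\nu=1$, let $T$ be large, and allow $n$ to grow with $T$.

For the complete graph with $P_{ij}=1/n$, we have $p(w)=1/n$. The window $w=\lceil(t/n)^{1/3}\rceil$ gives
$$\mathcal R_1^*(T)=\Theta(n^{-1/3}T^{5/6})\qquad\text{for }n\le T.$$
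If the spectral gap is bounded below by a constant, then $D=O(\log n)$, and $p(w)\le2/n$ once $w$ exceeds a constant multiple of $\log n$. The same rate then holds for $n\le T/\log^3T$. Larger teams thus have lower regret, because they see more copies of nearly the same action.

For the lazy walk on a cycle, the eigenvalues $\cos^2(\pi k/n)$ give $p(w)\le C(n^{-1}+w^{-1/2})$. Also, $N(w)\le C\sqrt w$. To see this, pack the cycle with arcs of $\lceil C\sqrt w\rceil$ nodes, and place on each a rescaled smooth bump equal to one on its middle two thirds. The second differences are $O(1/(C^2w))$. If no arc fits, use $N(w)\le n$. The windows $t^{2/7}$ and $(t/n)^{1/3}$, rounded up, now yield
$$\mathcal R_1^*(T)=\Theta\big(\max\{T^{11/14},\ n^{-1/3}T^{5/6}\}\big)\qquad\text{for }n\le T^{4/7}.$$
On a cycle, additional nodes therefore stop helping at $n\approx T^{1/7}$. This lower bound holds even if team $A$ communicates instantly, so it is caused by the poor connectivity of the opponent.

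## VI. CONCLUSION

We have determined how far the regret guarantee of [1] extends to noisy observations of an opponent running unconstrained Euclidean dual averaging. On a fixed network and without a dimension restriction, the square-root rate requires three derivatives of the learner's subgradient in the opponent's action. Two derivatives are necessary and sufficient against an autonomous opponent. Below these thresholds, the minimax exponents are $1-s/6$ and $1-s/4$.

Two cases remain unresolved. If both teams have i.i.d. Gaussian errors and the opponent's cost may depend on the learner, our results place the exponent between $1-s/4$ and $1-s/6$ for $s\in[1,2]$, but do not identify it. Also, our lower bounds let the dimension grow with $T$, and the exact rates in fixed dimension are open.
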